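# RIGIDITY OF ELLIPTIC CONTROL PROBLEMS WITH GRADIENT CONSTRAINTS AND LOCALIZED CONTROLS IN GENERIC NONCONVEX POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what a control for the Poisson equation with Dirichlet conditions can achieve in a nonconvex polyhedron if it acts on part of the domain and the gradient of the state has to stay bounded. We prove that, in almost every three dimensional polyhedral cone with a reentrant edge, a function vanishes near the vertex if it is zero on the faces, satisfies $|\Delta u|\le M|u|$, and has a bounded gradient there. This applies to almost every nonconvex polyhedron with triangular faces, and to almost every one with three faces at each vertex.

In such a polyhedron, suppose that the uncontrolled region is connected and contains a neighborhood, relative to the domain, of an end point of a reentrant edge. Then all feasible states coincide in that region, however large the bound on the gradient is. Moreover, arbitrarily small loads can make the problem infeasible, and the pointwise relation between control and adjoint state can fail although there is a Slater point.

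**Key words.** optimization with PDEs, gradient constraints, localized controls, edge singularities, unique continuation

**AMS subject classifications.** 49K20, 35B60, 35J25, 35P05

## 1. Introduction

This article deals with elliptic optimal control problems in which the gradient of the state is bounded pointwise and the control acts on part of a nonconvex polyhedron. Such bounds model limits on stresses or heat fluxes, and these quantities concentrate at reentrant edges.

For smooth domains, optimality conditions were obtained by Casas and Fernández [3]. Wollner [12] treated polygons and polyhedra with a control distributed over the whole domain. He observed that a bounded gradient forces the coefficient of the leading singular function, see [4, 5], to vanish at every reentrant corner and along every reentrant edge. In the plane this amounts to finitely many linear conditions, and Niane et al. [10] showed that a control on an arbitrarily small subdomain can meet them.

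In three dimensions there is one condition for each point of the edge. How much freedom do these conditions leave to a control that does not act everywhere? To our knowledge this has not been studied. One might expect a good deal of freedom, since only a function of one variable is prescribed, while even a boundary control is a function of two. We show that generically the control loses all influence outside the region on which it acts.

Let $\Omega\subset\mathbb R^3$ be a bounded polyhedral domain. We assume that near each vertex it coincides with the cone over a spherical polygon bounded by one simple closed curve. For a nonempty open set $D\subset\Omega$, and with controls extended by zero, we consider

$$
\begin{aligned}
&\min_{(q,u)\in L^r(D)\times H^1_0(\Omega)} J(q,u)=\frac12\|u-u^d\|^2+\frac\alpha r\|q\|_{L^r}^r\\
&\text{subject to}\quad
\begin{cases}
(\nabla u,\nabla\varphi)=(f+q,\varphi)&\forall\,\varphi\in H^1_0(\Omega),\\
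|\nabla u|^2\le\psi&\text{a.e. in }\Omega,\\
a\le q\le b&\text{a.e. in }D.
\end{cases}
\end{aligned}\tag{1.1}
$$

Here $f,u^d\in L^2(\Omega)$, $2\le r<\infty$, $\alpha,\psi>0$, and $-\infty\le a<0<b\le\infty$. Norms without index are $L^2$ norms. The case $D=\Omega$, $f=0$ is the problem of [12].

We call a vertex *rigid* if, for one of the reentrant edges ending there, no Dirichlet eigenfunction of the spherical polygon has a vanishing singular coefficient. Our results are the following.

* For almost every polyhedron with triangular faces, and for almost every polyhedron with three faces at each vertex, all end points of reentrant edges are rigid (Theorem 2.1 and Corollary 2.5).
* Near a rigid vertex, zero is the only solution of $|\Delta u|\le M|u|$ that vanishes on the faces and has a bounded gradient (Theorem 3.1).
* If $\Omega\setminus\overline D$ is connected and some rigid vertex lies outside $\overline D$, then all feasible states of (1.1) coincide in $\Omega\setminus\overline D$ (Theorem 4.1).

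The closest uniqueness results at a vertex that we know assume much more of the solution. They require a zero of infinite order [9], or an analytic extension across an edge with irrational angle [2]. The mechanism here resembles the observation of the heat equation at a single point [11]: the edge coefficient of a harmonic function is a Dirichlet series from which every mode can be read off.

The proof of genericity follows the scheme of Hillairet and Judge [6], who showed that almost every polygon in a hemisphere has simple spectrum. They combine analytic perturbation theory, one explicit example, and connectedness of the space of polygons. We have to follow, in addition, a corner coefficient whose exponent varies with the polygon. We also have to admit polygons that lie in no hemisphere and have sides longer than $\pi$.

**Remark 1.1.** *The restriction to almost every polyhedron cannot be dropped, see Remark 3.2. Our argument does not single out an explicit rigid vertex, and we treat Dirichlet conditions only.*

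Section 2 proves that rigid vertices are generic. Section 3 contains the unique continuation theorem. Section 4 draws the consequences for feasibility and for the optimality system of (1.1).

## 2. Nondegeneracy

For $m\ge3$, let $\mathcal P_m$ be the set of tuples $P=(p_1,n_1,\dots,p_m,n_m)$ of unit vectors in $\mathbb R^3$ with the following properties, indices being taken modulo $m$. We have $n_i\cdot p_i=n_i\cdot p_{i+1}=0$ and $p_i\neq p_{i+1}$. The great circle arcs from $p_i$ to $p_{i+1}$ with initial direction $n_i\times p_i$ form a simple closed curve $\Gamma$.

We identify $P$ with the component $G=G(P)$ of $S^2\setminus\Gamma$ into which the $n_i$ point. Its side lengths and interior angles lie in $(0,2\pi)$. The angle $\pi$ is allowed, and a corner is *reentrant* if its angle exceeds $\pi$.

The set $\mathcal P_m$ is a real analytic manifold of dimension $2m$. Indeed, simplicity of $\Gamma$ is an open condition. Write $P=(x_1,\dots,x_{2m})$. A nontrivial relation $\sum_j\kappa_j\,\mathrm d(x_j\cdot x_{j+1})=0$ on $(S^2)^{2m}$ means $\kappa_{j-1}x_{j-1}+\kappa_jx_{j+1}=0$ for all $j$. This forces $p_2,p_3\in\{\pm p_1\}$, which is impossible. Null sets in $\mathcal P_m$ are defined by charts.

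Let $p$ be a corner of $G$ with angle $\omega$, and put $\lambda=\pi/\omega>1/2$. Stereographic projection from $-p$ gives polar coordinates $(\rho,\theta)$. For $\rho<\rho_0$, with some $\rho_0>0$, the polygon is the sector $0<\theta<\omega$, and $\Delta_G=\frac14(1+\rho^2)^2\Delta_{\mathbb R^2}$. We set

$$
A=-\Delta_G+\tfrac14,\qquad V=\{\phi\in H^1_0(G)\mid\Delta_G\phi\in L^2(G)\},
$$

and equip $V$ with the norm $\|A\phi\|$. Whenever the limit exists, we define

$$
y_\phi(\rho)=\int_0^\omega\phi(\rho,\theta)\sin(\lambda\theta)\,d\theta,\qquad c_p(\phi)=\lim_{\rho\to0}\rho^{-\lambda}y_\phi(\rho).
$$

The corner $p$ is *nondegenerate* if $c_p(\phi)\ne0$ for every Dirichlet eigenfunction $\phi\neq0$ of $G$. Since $c_p$ is linear, all eigenvalues are then simple.

**Theorem 2.1.** *For every $m\ge3$ and almost every $P\in\mathcal P_m$, all corners of $P$ are nondegenerate.*

The proof needs three lemmas. The first shows that the definition makes sense.

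**Lemma 2.2.**

*(a) Let $\phi\in V$ satisfy $-\Delta_G\phi=\Lambda\phi$ with $\Lambda>0$. Then $c_p(\phi)$ exists. If it is zero, then $y_\phi=0$ on $(0,\rho_0)$. Otherwise $y_\phi(\rho)$ has the sign of $c_p(\phi)$ for $0<\rho<\min\{\rho_0,1/(4\sqrt\Lambda)\}$.*

*(b) If $p$ is reentrant, then $c_p$ is a bounded linear functional on $V$. It vanishes on all $\phi\in V$ that are Lipschitz or of class $H^2$ near $p$.*

*Proof.* Let $\phi\in V$ and $y=y_\phi$. Testing with functions of the form $\eta(\rho)\sin(\lambda\theta)$ gives

$$
y''+\rho^{-1}y'-\lambda^2\rho^{-2}y=g:=4(1+\rho^2)^{-2}y_{\Delta_G\phi}.
$$

Poincaré's inequality in $\theta$ gives $\int_0^{\rho_0}y^2\rho^{-1}d\rho<\infty$.

(a) Here $g=-4\Lambda(1+\rho^2)^{-2}y$. The equation has a regular singular point at zero with exponents $\pm\lambda$. Hence $y$ is a multiple of the Frobenius solution $y_0=\rho^\lambda(1+O(\rho^2))$. Both $y_0$ and $y_0'$ are positive near zero. They remain so while $4\Lambda\rho^2<\lambda^2$, because $(\rho y_0')'$ has the sign of $y_0$ there.

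(b) Let $\gamma$ be the norm of $g$ in $L^2((0,\rho_0),\rho\,d\rho)$, and put $h=\rho^{-\lambda}y$. With a constant $c$ we have

$$
\rho^{1+2\lambda}h'(\rho)=c+\int_0^\rho s^{1+\lambda}g(s)\,ds,
$$

and the integral is at most $\gamma\rho^{1+\lambda}$ in modulus. If $c\neq0$, then $|y|$ grows like $\rho^{-\lambda}$, which is excluded. Thus $|h'|\le\gamma\rho^{-\lambda}$. As $\lambda<1$, the limit $h(0)$ exists and $|h(0)|\le|h(\rho)|+C\gamma$. Averaging over $\rho\in(\rho_0/2,\rho_0)$ gives $|c_p(\phi)|\le C\|A\phi\|$.

If $\phi$ is Lipschitz or $H^2$ near $p$, it is Hölder continuous there with an exponent larger than $\lambda$. Since $\phi(p)=0$, we get $c_p(\phi)=0$. □

Let $\mathcal E\subset\mathcal P_m$ be the set of polygons whose corner $p_1$ is degenerate.

**Lemma 2.3.** *Every $P_0\in\mathcal P_m$ has an open neighborhood $U$ such that either $U\subset\mathcal E$ or $U\cap\mathcal E$ is a null set.*

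*Proof.* We take for $U$ a small ball in an analytic chart and transform all polygons in $U$ to $G_0=G(P_0)$. Near the $i$-th corner, whose angle we denote by $\omega_i$, the points of $\overline{G_0}$ have the form

$$
\cos\vartheta\,p_i+\sin\vartheta\,(\cos\theta\;n_i\times p_i+\sin\theta\;n_i),\qquad0\le\theta\le\omega_i(P_0).
$$

There we define a local map by evaluating $p_i$ and $n_i$ at $P$ instead of $P_0$, and by replacing $\theta$ with $\theta\,\omega_i(P)/\omega_i(P_0)$. Near the other points of the $i$-th side we use

$$
\xi\mapsto\xi-(\xi\cdot n_i(P))\,n_i(P)+(\xi\cdot n_i(P_0))\,n_i(P_0),
$$

and in the interior we use the identity. We add these maps with a fixed smooth partition of unity, in which only the corner map contributes near a corner. Then we normalize to unit length.

The resulting map $\Phi_P$ depends analytically on $P$ with values in $\operatorname{Lip}(\overline{G_0};\mathbb R^3)$, and $\Phi_{P_0}=\mathrm{id}$. Thus $\Phi_P$ is bi-Lipschitz if $U$ is small. It maps corners to corners. Each local map sends the $i$-th side into the plane $n_i(P)^\perp$, and therefore so does $\Phi_P$. Hence $\Phi_P$ maps sides onto sides and, by invariance of domain, $G_0$ onto $G(P)$.

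The eigenvalue problem on $G(P)$ now reads $\mathfrak a_P(\phi,\cdot)=\Lambda\,\mathfrak b_P(\phi,\cdot)$ on $H^1_0(G_0)$. The coefficients of these symmetric forms are analytic in $P$ with values in $L^\infty(G_0)$. The forms are uniformly equivalent to the scalar products of $H^1_0(G_0)$ and $L^2(G_0)$, respectively.

For $\rho<\rho_0$, with $\rho_0$ independent of $P\in U$, the map $\Phi_P$ only dilates the angle at $p_1$. It therefore changes $y_\phi$ by a positive constant factor. By Lemma 2.2(a), an eigenfunction with eigenvalue at most $N$ has zero coefficient at $p_1$ if and only if its pullback $\phi$ satisfies

$$
\ell_N(\phi):=\int_0^{\delta_N}y_\phi(\rho)\,\rho\,d\rho=0,\qquad\delta_N=\min\{\rho_0,1/(4\sqrt N)\}.\tag{2.1}
$$

The functional $\ell_N$ is bounded on $L^2(G_0)$ and independent of $P$. By compactness of the embedding $H^1_0(G_0)\subset L^2(G_0)$, the polygons having such an eigenfunction form a closed subset of $U$ for each $N$. So $U\cap\mathcal E$ is measurable.

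Suppose that some $P_1\in U$ does not belong to $\mathcal E$. Let $P(\tau)$, $0\le\tau\le1$, be a segment in $U$ starting at $P_1$. By analytic perturbation theory there are analytic functions $\Lambda_k(\tau)$ and $\phi_k(\tau)$, $k\in\mathbb N$, which form a complete system of eigenpairs for each $\tau\in[0,1]$; see [7, Chapter VII] and [6, Lemma 2.1]. No branch escapes along the segment, since differentiating the eigenvalue equation gives $|\Lambda_k'|\le C\Lambda_k$.

Choose $N_k\ge\max_\tau\Lambda_k(\tau)$. The analytic functions

$$
\Lambda_j(\tau)-\Lambda_k(\tau)\quad(j\ne k),\qquad\ell_{N_k}(\phi_k(\tau))
$$

are all nonzero at $\tau=0$. Together they have at most countably many zeros. At every other $\tau$ the spectrum is simple and, by (2.1), no eigenfunction has zero coefficient. Thus the segment meets $\mathcal E$ in a countable set. Fubini's theorem in polar coordinates around $P_1$ finishes the proof. □

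**Lemma 2.4.** *The manifold $\mathcal P_m$ is path connected.*

*Proof.* We first show that every path component contains a polygon with an angle equal to $\pi$.

Call a polygon *general* if any three of its corners are linearly independent. Such polygons are dense. Indeed, the polygons with two consecutive antipodal corners form finitely many families with fewer than $2m$ parameters, and elsewhere the corners are local coordinates.

Call an arc *short* if its length is less than $\pi$. A *diagonal* is a great circle arc that joins two corners through the interior. A *cell* of a general polygon with boundary $\Gamma$ is a polygon $E$, with at least three corners and area at most $2\pi$, of one of two kinds:

* a component of $S^2\setminus\Gamma$;
* one of the two parts into which a short diagonal $d$ cuts such a component.

Cells exist, and none of their angles equals $\pi$. Among all cells of all general polygons in the given path component, choose $E$ with the fewest corners and, subject to this, the fewest reentrant corners.

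The cell $E$ has no short diagonal. Such a diagonal would cut $E$ into two parts of area less than $2\pi$. Neither part is a digon, because a digon with non-antipodal corners is a hemisphere. So both have fewer corners than $E$, and a part that does not have $d$ as a side is a cell.

A *ray* from a corner $x$ of $E$ is a geodesic entering $E$ at $x$, followed until it first meets $\partial E$. We say that $x$ *sees* the side $S$ if some short ray from $x$ ends on $S$. We make two observations.

(I) *If $x$ sees $S$, then all rays from $x$ are short and end on $S$.* A short ray cannot end at a corner, so it meets its side transversally. Hence, for each side, the short rays ending on it form an open set. Transversality also shows that $x$ is not on the great circle $C$ containing $S$. A limit of short rays ending on $S$ thus reaches $S$ after a length less than $\pi$. It is therefore short, and by openness it ends on $S$. Connectedness of the set of directions proves (I).

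In this situation the rays sweep out a sector $T_x\subset E$ of the open hemisphere $H\ni x$ bounded by $C$.

(II) *If $x$ sees $S$, then each neighboring corner $x'$ either is an end point of $S$, or is reentrant and sees $S$.* The side from $x$ to $x'$ runs along one of the two arcs that bound $T_x$ in $H$, and this arc ends on $S$. As $\partial E$ is simple, either $x'$ is the end of this arc and an end point of $S$, or $x'\in H$. In the latter case $T_x$ contains a half disc centered at $x'$, so $x'$ is reentrant. Under central projection of $H$, the set $T_x$ becomes a plane sector. It contains a half line starting at $x'$ and parallel to a ray from $x$. This half line ends on $S$, which proves (II).

Now let $x$ be a corner of $E$ with the largest angle. It sees some side $S$. Otherwise $E$ would contain the open lune with vertex $x$ and the same angle. By the area bound, no corner would then be reentrant. So neither side issuing from $x$ could end before reaching $-x$, and these two sides would meet twice.

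Suppose that $x$ is reentrant. Then $S$ contains two antipodal points, so $S$ is not the short side $d$. Hence $S$ has an end point $z$ that is not an end point of $d$; if there is no $d$, take either end point. Walk from $x$ to $z$ along $\partial E$ without traversing $S$. By (II), the last corner $w$ before $z$ is reentrant and sees $S$.

Both sides of $E$ at $z$ belong to $\Gamma$. Slide $z$ along $S$ so that the side from $w$ to $z$ turns through $T_w$. The curve $\Gamma$ stays simple and the cell shrinks. We stop at a general polygon for which the angle of the cell at $w$ is less than $\pi$. Its angle at $z$ is also less than $\pi$, and its other angles are unchanged. This contradicts the choice of $E$.

So $E$ has no reentrant corner, and (II) shows that $E=T_x$ is a convex triangle. If $E$ is cut off by $d$, move the corner opposite to $d$ along the median to the midpoint of $d$. Otherwise $m=3$, and we move $p_1$ along the short arc to $-(p_2+p_3)/|p_2+p_3|$. In both cases we obtain a path in $\mathcal P_m$ that ends with an angle equal to $\pi$.

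Finally, we show by induction that every polygon can be joined to a hemisphere with $m$ marked boundary points. For $m=3$, a polygon with an angle $\pi$ is a lune with a marked boundary point, and we change the angle of the lune to $\pi$. For $m>3$, delete the corner with angle $\pi$, deform the remaining polygon in $\mathcal P_{m-1}$, and carry the deleted point along on its side. The marked hemispheres form a connected set, so the lemma follows. □

*Proof of Theorem 2.1.* By relabeling, it suffices to show that $\mathcal E$ is a null set. The two alternatives in Lemma 2.3 divide $\mathcal P_m$ into two disjoint open sets. By Lemma 2.4 we only need one polygon outside $\mathcal E$.

In colatitude $\vartheta$ and longitude $\varphi$, consider the triangle $0<\vartheta<\pi/2$, $0<\varphi<1$. Separation of variables gives the complete system of eigenfunctions

$$
\sin(j\pi\varphi)\,(\sin\vartheta)^{j\pi}\,C_k^{(j\pi+1/2)}(\cos\vartheta),\qquad j\ge1,\quad k\ge1\text{ odd},
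$$

where $C^{(\cdot)}_k$ are the Gegenbauer polynomials. The eigenvalues are $\nu(\nu+1)$ with $\nu=j\pi+k$. They are pairwise distinct because $\pi$ is irrational.

Let $p_1$ be the corner $(\vartheta,\varphi)=(\pi/2,0)$, at which $\lambda=2$. An odd Gegenbauer polynomial has a simple zero at the origin. So near $p_1$ each eigenfunction equals $c\rho^2\sin2\theta+O(\rho^3)$ with $c\neq0$, and $p_1$ is nondegenerate. Adding $m-3$ corners of angle $\pi$ gives an element of $\mathcal P_m\setminus\mathcal E$. □

At a vertex $v$, the domain $\Omega$ is the cone over a polygon $G_v$. The corners of $G_v$ correspond to the edges ending at $v$, and its angles are the dihedral angles. Thus $v$ is rigid if and only if $G_v$ has a nondegenerate reentrant corner.

**Corollary 2.5.** *For almost every member of each of the following families, all end points of reentrant edges are rigid:*

*(i) the polyhedra of a given combinatorial type with triangular faces, parametrized by their vertices;*

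*(ii) the polyhedra of a given combinatorial type in which each vertex lies on exactly three faces, with linearly independent normals, parametrized by the planes of their faces;*

*(iii) the images $L\Omega_0$, $L\in GL(3,\mathbb R)$, of any fixed polyhedron $\Omega_0$ as in (ii).*

*Proof.* In (i) all sides of $G_v$ are short, so its corners are local coordinates on $\mathcal P_m$. They are the directions from $v$ to the neighboring vertices, which can be varied independently. In (ii) and (iii) the three normals at $v$ are local coordinates on $\mathcal P_3$, and they too can be varied independently. In each case the map from the parameters to $G_v$ is a submersion, so preimages of null sets are null sets. There are only finitely many vertices. □

**Remark 2.1.** *After its faces are triangulated, every polyhedron belongs to a family (i). Case (iii) covers almost every linear image of the L-shaped prism and of the Fichera domain.*

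## 3. Unique Continuation

We place the vertex at the origin and write

$$
K=\{\sigma\xi\mid\sigma>0,\ \xi\in G\},\qquad K_R=K\cap B_R(0).
$$

Throughout this section, $p$ is a nondegenerate reentrant corner of $G$, and $e$ is the edge through $p$. Let $Y_R$ be the space of all $u\in H^1(K_R)$ that vanish on $\partial K\cap B_R(0)$ and satisfy $\Delta u\in L^2(K_R)$. The *edge coefficient* of $u\in Y_R$ is

$$
c_e(u)(\sigma)=c_p\big(u(\sigma\,\cdot)\big),\qquad0<\sigma<R.
$$

**Theorem 3.1.** *Let $u\in Y_R$ satisfy $|\Delta u|\le M|u|$ a.e. in $K_R$, with a constant $M$. If $\nabla u\in L^\infty(K_R)$ or, more generally, if $c_e(u)=0$, then $u=0$.*

We prepare the proof by passing to a cylinder, as in Kondrat'ev's theory [8]. For $u\in H^1_0(K)$ with bounded support and $\Delta u\in L^2(K)$, put

$$
w(t,\xi)=\mathrm e^{-t/2}u(\mathrm e^{-t}\xi),\qquad g(t,\xi)=\mathrm e^{-5t/2}(\Delta u)(\mathrm e^{-t}\xi).
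$$

Then $w\in H^1_0(\mathbb R\times G)$, both functions vanish for large negative $t$, and

$$
\partial_t^2w-Aw=g.\tag{3.1}
$$

For $\tau=s+1$ we have

$$
\big\||x|^{-s-2}u\big\|=\|\mathrm e^{\tau t}w\|,\qquad\big\||x|^{-s}\Delta u\big\|=\|\mathrm e^{\tau t}g\|.\tag{3.2}
$$

**Lemma 3.2.** *The map $c_e\colon Y_R\to L^2_{\rm loc}(0,R)$ is well defined and continuous for the norm $\|u\|_{H^1}+\|\Delta u\|$. If $\nabla u\in L^\infty(K_R)$ or $u\in H^2(K_R)$, then $c_e(u)=0$.*

*Proof.* Multiply $u$ by a radial cutoff function and define $w$ and $g$ as above. By (3.2) with $s=0$, we have $g\in L^2(\mathbb R\times G)$. The Fourier transform in $t$ and the positivity of $A$ give $\|Aw\|\le\|g\|$, so $w\in L^2(\mathbb R;V)$. The assertions now follow from Lemma 2.2(b) and Fubini's theorem. □

The next lemma is the central step. It does not assume that the left hand side of (3.3) is finite, and no value of $s$ is excluded.

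**Lemma 3.3.** *For each $s\ge0$ there is a constant $C_s$ such that*

$$
\big\||x|^{-s-2}u\big\|\le C_s\big\||x|^{-s}\Delta u\big\|\tag{3.3}
$$

*for all $u\in H^1_0(K)$ with bounded support, $\Delta u\in L^2(K)$, and $c_e(u)=0$. One can take $C_s=4$ along a sequence $s\to\infty$.*

*Proof.* Let $\tau=s+1$, and assume that the right hand side is finite. Denote the eigenvalues of $A$ by $\beta_k^2$, with $0<\beta_1<\beta_2<\cdots$. We use the transform $\hat w(\zeta)=\int\mathrm e^{\zeta t}w(t)\,dt$.

The function $\hat g$ is holomorphic for $\operatorname{Re}\zeta<\tau$. The function $\hat w$ is holomorphic for $\operatorname{Re}\zeta<0$ with values in $V$, and there

$$
(\zeta^2-A)\hat w(\zeta)=\hat g(\zeta),\qquad c_p(\hat w(\zeta))=0.\tag{3.4}
$$

The first identity continues $\hat w$ meromorphically to $\operatorname{Re}\zeta<\tau$, with values in $V$ and with at most simple poles at the points $\beta_k$. The second identity persists under this continuation. The residue at $\beta_k$ therefore belongs to an eigenspace of $A$ and to the kernel of $c_p$. Since $p$ is nondegenerate, it is zero. So $\hat w$ is holomorphic for $\operatorname{Re}\zeta<\tau$.

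Next we claim that

$$
\|\phi\|\le C_s\|(\zeta^2-A)\phi\|\qquad\text{if }\phi\in V,\quad c_p(\phi)=0,\quad|\operatorname{Re}\zeta|\le\tau.\tag{3.5}
$$

For $|\operatorname{Im}\zeta|\ge1$ this follows from $|\zeta^2-\beta_k^2|\ge1$. If it failed on the remaining compact set, there would be $\zeta_j\to\zeta$ and $\phi_j\in\ker c_p$ with $\|\phi_j\|=1$ and $(\zeta_j^2-A)\phi_j\to0$. A subsequence would converge weakly in $V$ and strongly in $L^2(G)$. Its limit would be a nonzero eigenfunction in $\ker c_p$, which is impossible.

By (3.4) and (3.5), the $L^2$ norms of $\hat w$ on the vertical lines in the strip $-1\le\operatorname{Re}\zeta<\tau$ are uniformly bounded. The Paley–Wiener theorem yields $\|\mathrm e^{\tau't}w\|\le C_s\|\mathrm e^{\tau't}g\|$ for $0\le\tau'<\tau$. Letting $\tau'\uparrow\tau$ and using (3.2) proves (3.3).

Comparison with the eigenvalues of the whole sphere gives $\liminf_k\beta_k^2/k\ge1$. Hence $\beta_{k+1}^2-\beta_k^2\ge1/2$ for infinitely many $k$. Choose $\tau^2$ as the midpoint of such a gap. On the line $\operatorname{Re}\zeta=\tau$ we then have

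$$
|\zeta^2-\beta_j^2|=|\zeta-\beta_j|\,|\zeta+\beta_j|\ge|\tau^2-\beta_j^2|\ge\tfrac14\qquad\text{for all }j.
$$

We already know that $\mathrm e^{\tau t}w\in L^2$, so Plancherel's identity gives (3.3) with $C_s=4$. □

*Proof of Theorem 3.1.* By Lemma 3.2 we have $c_e(u)=0$. Let $\tilde u=\chi u$, where $\chi\in C_c^\infty(B_R(0))$ is radial and equals one on $B_{R/2}(0)$. Then Lemma 3.3 applies to $\tilde u$, and $|\Delta\tilde u|\le M|\tilde u|$ in $K_{R/2}$.

If $|x|^{-s}\tilde u\in L^2$, then $|x|^{-s}\Delta\tilde u\in L^2$, and (3.3) gives $|x|^{-s-2}\tilde u\in L^2$. Starting from $s=0$, we conclude that $|x|^{-s}\tilde u\in L^2$ for all $s\ge0$.

The rest is the usual Carleman argument. Choose $\delta\in(0,R/2)$ with $8M\delta^2\le1$. For those $s$ with $C_s=4$, splitting $K$ at $|x|=\delta$ gives

$$
\big\||x|^{-s-2}\tilde u\big\|\le4M\delta^2\big\||x|^{-s-2}\tilde u\big\|+4\delta^{-s}\|\Delta\tilde u\|.
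$$

The first term on the right is finite and can be absorbed. Therefore

$$
\big\|(\delta/|x|)^{s}|x|^{-2}\tilde u\big\|\le8\|\Delta\tilde u\|.
$$

Letting $s\to\infty$ shows that $u=0$ in $K_\delta$. By interior unique continuation for $|\Delta u|\le M|u|$, see [1], the function $u$ vanishes in the connected set $K_R$. □

**Remark 3.1.** *For harmonic $u\in Y_R$, it suffices that $\nabla u$ be bounded near one point of $e$ with $0<|x|<R$. Indeed, expansion in the eigenfunctions $\phi_k$ of $G$ gives*

$$
u=\sum_ka_k\sigma^{\beta_k-1/2}\phi_k,\qquad c_e(u)(\sigma)=\sum_ka_k\,c_p(\phi_k)\,\sigma^{\beta_k-1/2}.
$$

*The first series converges in $V$, locally uniformly for complex $\log\sigma$ with real part less than $\log R$. So $c_e(u)$ is real analytic on $(0,R)$. By Lemma 2.2(b) it vanishes on an interval, and hence everywhere.*

**Remark 3.2.** *Both the vertex and its nondegeneracy are needed. In cylindrical coordinates at an edge of angle $\omega$, the function $\rho^{2\pi/\omega}\sin(2\pi\theta/\omega)$ is harmonic, vanishes on both faces, and has a locally bounded gradient. So Theorem 3.1 has no analogue at interior points of an edge, or in the plane.*

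*The function $x_1x_2x_3$ shows that the origin is not rigid for the Fichera domain $(-1,1)^3\setminus[0,1]^3$. By Corollary 2.5 it becomes rigid under suitable linear maps arbitrarily close to the identity.*

## 4. Feasibility and Optimality Conditions

We return to (1.1) and assume that

$$
\Omega\setminus\overline D\text{ is connected, and some rigid vertex of }\Omega\text{ does not belong to }\overline D.\tag{4.1}
$$

For instance, (4.1) holds if $\Omega$ is one of the generic polyhedra of Corollary 2.5, has a reentrant edge, and $D\Subset\Omega$ is a ball.

**Theorem 4.1.** *Assume (4.1). Then the following statements hold for every $\psi>0$.*

*(i) Any two feasible states coincide in $\Omega\setminus\overline D$. If $f=0$, every feasible state vanishes there.*

*(ii) If $f=0$ and $D\Subset\Omega$ has a smooth boundary, then (1.1) is equivalent to the clamped problem*

$$
\min_{u\in W^{2,r}_0(D)}\ \frac12\|u-u^d\|^2_{L^2(D)}+\frac\alpha r\|\Delta u\|^r_{L^r(D)}\quad\text{subject to}\quad|\nabla u|^2\le\psi,\quad a\le-\Delta u\le b.
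$$

*(iii) If $f$ is supported in a closed ball $B\subset\Omega\setminus\overline D$ and $\int_\Omega f\,dx\ne0$, then (1.1) has no feasible point.*

*Proof.* (i) The difference of two feasible states belongs to $H^1_0(\Omega)$, has a bounded gradient, and is harmonic in $\Omega\setminus\overline D$. It vanishes near the rigid vertex by Theorem 3.1, and in all of $\Omega\setminus\overline D$ by analyticity. If $f=0$, the zero state is feasible.

(ii) By interior regularity, a feasible state belongs to $W^{2,r}_{\rm loc}(\Omega)$. By (i) its restriction to $D$ lies in $W^{2,r}_0(D)$. Conversely, every function admissible for the clamped problem extends by zero to a feasible state with control $-\Delta u$. The two cost functionals differ by a constant.

(iii) The set $\Omega\setminus(\overline D\cup B)$ is connected. As in (i), a feasible state vanishes on it. Test the state equation with a function in $C_c^\infty(\Omega\setminus\overline D)$ that equals one near $B$. This gives $\int_\Omega f\,dx=0$, a contradiction. □

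**Remark 4.1.** *The first assertion of (i) also holds for the equation $-\Delta u+F(u)=f+q$ with locally Lipschitz $F$. Feasible states are bounded, so their difference $w$ satisfies $|\Delta w|\le M|w|$ outside $\overline D$, and [1] replaces analyticity.*

*For Dirichlet boundary control of the Laplace equation, the conclusion is even more drastic. If the controls vanish near one rigid vertex, Theorem 3.1 shows that zero is the only control whose state has a bounded gradient.*

For $D=\Omega$, regularity of the control is derived in [12, Corollary 4.5] from a pointwise relation between control and adjoint state. That result excludes edges. With a reentrant edge and a localized control, such a relation can fail however weakly the adjoint equation is interpreted.

**Corollary 4.2.** *Assume (4.1) and $f=0$. Let $u^d$ be supported in a closed ball $B\subset\Omega\setminus\overline D$, with $\int_\Omega u^d\,dx\neq0$. Then, for all $\alpha,\psi>0$, the unique solution of (1.1) is $(\overline q,\overline u)=(0,0)$, and it is a Slater point. Nevertheless, there are no $\overline z\in L^1_{\rm loc}(\Omega)$ and $\overline\mu\in C(\overline\Omega)^*$ with*

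$$
\begin{aligned}
(-\Delta\varphi,\overline z)&=(\overline u-u^d,\varphi)+2\langle\overline\mu,\nabla\overline u\cdot\nabla\varphi\rangle&&\forall\,\varphi\in C_c^\infty(\Omega),\\
\alpha|\overline q|^{r-2}\overline q+\overline z&=0&&\text{a.e. in }D.
\end{aligned}\tag{4.2}
$$

*Proof.* By Theorem 4.1(i), every feasible pair satisfies $(u,u^d)=0$. Hence

$$
J(q,u)=J(0,0)+\frac12\|u\|^2+\frac\alpha r\|q\|^r_{L^r},
$$

so $(0,0)$ is the unique solution. All inequality constraints hold strictly at this point.

If (4.2) held, then $\Delta\overline z=u^d$ in $\Omega$ and $\overline z=0$ in $D$. By Weyl's lemma and analyticity, $\overline z$ would vanish in the connected set $\Omega\setminus B$. A test function equal to one near $B$ then gives $\int_\Omega u^d\,dx=0$, a contradiction. □

This does not conflict with [12, Theorem 3.3], where the variational inequality is restricted to controls with regular states. The adjoint state there is determined only up to the annihilator of these controls. In the Hilbert space setting this annihilator is

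$$
I^\perp=\{z\in L^2(\Omega)\mid(z,\Delta\varphi)=0\ \ \forall\,\varphi\in H^2(\Omega)\cap H^1_0(\Omega)\}.
$$

It consists of harmonic functions, and for a plane polygon it is finite dimensional. Our last result shows that one rigid vertex makes it locally as large as possible.

**Corollary 4.3.** *Assume (4.1), and let $D\Subset\Omega$ have a smooth boundary. Then the restrictions of the elements of $I^\perp$ to $D$ are dense in the space of all harmonic functions in $L^2(D)$.*

*Proof.* Let $q\in L^2(D)$ be orthogonal to these restrictions, and let $u\in H^1_0(\Omega)$ solve $-\Delta u=q$. Then $q$ is the limit in $L^2(\Omega)$ of functions $-\Delta\varphi_j$ with $\varphi_j\in H^2(\Omega)\cap H^1_0(\Omega)$. In particular, $\varphi_j\to u$ in $H^1_0(\Omega)$.

At the rigid vertex, Lemma 3.2 gives $c_e(u)=\lim_jc_e(\varphi_j)=0$. By Theorem 3.1 and analyticity, $u$ vanishes in $\Omega\setminus\overline D$, and so $u\in H^2_0(D)$. It follows that $(q,h)=-(\Delta u,h)=0$ for every harmonic $h\in L^2(D)$. This proves the density. □
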